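# The Price of Agreement in Decentralized Online Learning: How Close Can Local Models Stay While Tracking the Global Trend?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao et al. (2019) proved two guarantees for decentralized online gradient (DOG): its dynamic regret is $O(\sqrt T)$, and the mean squared distance between the users' models is $O(1/T)$. We determine how far the two can be improved together. For every connected network and every mix of adversarial and stochastic losses, we characterize the least consensus error compatible with a given regret. The characterization holds up to absolute constants, for long horizons and dimension at least logarithmic in the horizon. The lower bound applies to all algorithms, and a new algorithm matches it.

The frontier is logarithmic. On a ring of $n$ users, regret $n\sqrt{\tau T}$ costs consensus error $\Theta(n\log(n/\tau)/T)$, from the centralized regret up to $\tau$ of order $n$. Beyond that, exact consensus is possible. DOG needs $\Omega(n^4/(\tau T))$. We also compute the frontier on every vertex-transitive graph under moderate noise, and on tori including the effect of large noise.

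## 1 Introduction

In decentralized online learning, $n$ users on a network each keep a model, suffer their own losses, and talk to their neighbors. Zhao et al. (2019) split each loss into an adversarial component of size $G$ and a stochastic component of size $\sigma$. They compare the users with a common reference model that may move a total distance $M$.

Put $P=1+M$, and let $1-\rho$ be the spectral gap of the mixing matrix. Their Corollary 1 (leading term) and Theorem 2 give, for DOG,
$$
\text{regret}\lesssim\sqrt{\frac{(n^2G^2+n\sigma^2)PT}{1-\rho}},\qquad \text{consensus error}\lesssim\frac{nP}{(1-\rho)T}.
$$
Either bound is easy to improve if the other is given up.

- (**Regret alone.**) When $\sigma\le G$, users who never communicate avoid the factor $1/(1-\rho)$. Their models may then stay far apart.
- (**Consensus alone.**) Users who act only on gradients that have reached everybody agree exactly. They pay for the delay in regret.

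So the question is a joint one: *how much must the users disagree in order to achieve a given regret?*

Say that an algorithm has *level* $\tau$ if its regret is always at most $nG\sqrt{\tau PT}$. Centralized online gradient has level of order $\tau_0=1+\sigma^2/(nG^2)$, and the bound above has level of order $\tau_0/(1-\rho)$. We prove that the least consensus error at level $\tau$ is
$$
\frac PT\int_\tau^\infty\phi(v)\,\frac{dv}v,
$$
up to constant factors in the value and in $\tau$. The function $\phi$ is defined by a finite-dimensional convex problem that does not involve $T$ or $M$.

We then evaluate the integral. On vertex-transitive graphs with $\sigma\le G$, it has order $\Lambda\log(\Lambda/\tau)$ for $\tau$ well below $\Lambda$. Here $\Lambda\lesssim(1-\rho)^{-1/2}$ is the number of hops needed to halve a disagreement. The table shows the ring with $G=1$ and $\sigma=M=0$.

| | Level | Consensus error |
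|---|---|---|
| DOG, Lemma 5 of Zhao et al. (2019) | $O(n^2)$ | $O(n^2/T)$ |
| Accelerated gossip, Wan et al. (2024) | $O(n\log n)$ | $O(n\log n/T)$ |
| **Optimum** | $C\le\tau\le cn$ | $\Theta(n\log(n/\tau)/T)$ |
| **Optimum** | $\tau\ge Cn$ | $0$ |

**Notations.**

- The graph $\mathcal G$ is connected, has $n\ge2$ vertices and diameter $\Delta$. A matrix has *range* $r$ if its $(i,j)$ entry vanishes whenever $\mathrm{dist}(i,j)>r$. We write $J=\mathbf 1\mathbf 1^\top/n$, and a bar denotes the average over users.
- $\|\cdot\|$ is the Euclidean or spectral norm. $\Pi_r$ is the projection onto the ball of radius $r$ about the origin.
- The symbols $\lesssim,\asymp,c,C$ involve absolute constants unless stated otherwise.

## 2 Related work

**Decentralized online learning.** As in Zhao et al. (2019), we evaluate each model on its owner's loss. Regret of this kind is also studied by Cesa-Bianchi et al. (2020), Hsieh et al. (2022) and van der Hoeven et al. (2022). Patel et al. (2023) show that collaboration does not reduce it when exact gradients are adversarial. These works place no constraint on disagreement.

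A larger literature evaluates each model on everybody's losses (Shahrampour and Jadbabaie, 2018; Qiu et al., 2026; Sahu et al., 2026). The closest work to ours is Wan et al. (2024), who determine this global regret in terms of $n$ and $\rho$ up to a factor $\sqrt{\log n}$. In our terms, their algorithm has level $O(\ell)$ and consensus error $O(\ell/T)$, where $\ell=\log n/\sqrt{1-\rho}$. Their lower bound is proved on a ring.

Averaged over users, global regret differs from ours by $O(nGT\sqrt{\text{consensus error}})$. Their type of lower bound can therefore force consensus error of order $n/T$ on the ring. It does not detect the logarithm or the effect of noise, and it does not treat a general given graph. Kong et al. (2021) and Vogels et al. (2022) study the roles of consensus and topology in decentralized SGD.

**Dynamic regret.** The path-length budget and the analysis of projected gradient descent are due to Zinkevich (2003). Zhang et al. (2018) proved that $\sqrt{PT}$ is the optimal order for one learner.

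**Techniques.** We borrow the following ideas:

- distributed mini-batches (Dekel et al., 2012);
- data-dependent step sizes (Auer et al., 2002);
- Chebyshev averaging (Scaman et al., 2017);
- block-constant losses against delayed learners (Weinberger and Ordentlich, 2002);
- dissipation inequalities (Willems, 1972);
- optimality of linear rules in Gaussian teams (Radner, 1962).

## 3 Problem formulation

In round $t$, user $i$ plays $x_{i,t}\in\mathbb R^d$, receives the function $f_{i,t}(\cdot;\xi_{i,t})$, and exchanges arbitrary messages with its neighbors. Write
$$
(j,s)\prec(i,t)\quad\text{if}\quad t-s\ge\max\{1,\mathrm{dist}(i,j)\}.
$$
An algorithm is any rule in which $x_{i,t}$ is a measurable function of a shared random seed and of the losses indexed by $(j,s)\prec(i,t)$. It knows the graph and all parameters.

**Assumption 1.**

- The distributions of the $\xi_{i,t}$ are fixed in advance, and the $\xi_{i,t}$ are independent.
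- Each $F_{i,t}=\mathbb Ef_{i,t}(\cdot;\xi_{i,t})$ is convex with $L$-Lipschitz gradient, and $\|\nabla F_{i,t}\|\le G$. At every point, $\nabla f_{i,t}$ has mean $\nabla F_{i,t}$ and variance at most $\sigma^2$.
- Reference points lie in the unit ball, and models lie in the ball of radius $2$.

The last item makes the boundedness assumption of Zhao et al. explicit. Like the iterates of DOG, models may leave the set of reference points.

The dynamic regret and the consensus error are
$$
\mathcal R=\sup_{\sum_t\|u_{t+1}-u_t\|\le M}\mathbb E\sum_{i,t}\big(F_{i,t}(x_{i,t})-F_{i,t}(u_t)\big),\qquad
\mathcal C=\frac1{nT}\,\mathbb E\sum_{i,t}\|x_{i,t}-\bar x_t\|^2 .
$$
Let $\mathcal C^*(\tau)$ be the infimum of the worst-case $\mathcal C$ over all algorithms of level $\tau$. Put $\nu=\sigma^2/G^2$, so that $\tau_0=1+\nu/n$. In the algorithm and the proofs we divide the losses by $G$, so that $G=1$ and $\sigma^2=\nu$.

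## 4 Gain-Adaptive Decentralized Gradient (GAD) algorithm

### 4.1 Algorithm description

Fix $B=\Delta^2$. An *array* is a family $\mu=(\mu_{i,t})_{i\in[n],t\in[B]}$ of vectors in some Euclidean space. It is *admissible* if all its entries have norm at most $1$. Define
$$
S(\mu)=\sum_t\bar\mu_t,\qquad \langle\!\langle\mu,z\rangle\!\rangle=\frac1n\sum_{i,t}\langle\mu_{i,t},z_{i,t}\rangle,\qquad \mathrm{Dis}(z)=\frac1n\sum_{i,t}\|z_{i,t}-\bar z_t\|^2 .
$$

A *filter* $K$ consists of real $n\times n$ matrices $K_{t,s}$ of range $t-s$, for $1\le s<t\le B$. All other blocks are zero. It acts by $(K\mu)_t=\sum_sK_{t,s}\mu_s$, which the users can compute online. Its response to noise is
$$
N(K)=\frac1n\sum_{t,s}\|(I-J)K_{t,s}\|_F^2 .
$$

**Definition 1.** For $v\ge1$, the *price* $\phi(v)$ is the infimum of the $\lambda>0$ for which some filter $K$ satisfies
$$
\|S(\mu)\|^2-\langle\!\langle\mu,K\mu\rangle\!\rangle+\frac{\mathrm{Dis}(K\mu)+\nu N(K)}\lambda\le vB\quad\text{for all admissible }\mu. \tag{1}
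$$
We put $\Psi(\tau)=\int_\tau^\infty\phi(v)\,dv/v$.

The first term in (1) is the cost of holding a common model fixed for $B$ rounds. The second is the *gain* that users earn by deviating from it along $-K\mu$. The inequality asks that the gain cover this cost, up to the allowance $vB$, and also pay for the disagreement it creates.

The function $\phi$ is nonincreasing. It is finite for $v>1$, because the filter $K_{t,s}=2I$ makes the first two terms at most $B$.

It vanishes for $v\ge2\Delta$. To see this, let $K^\circ_{t,s}=2J$ for $t-s\ge\Delta$, and $K^\circ_{t,s}=0$ otherwise. This filter creates no disagreement, and the first two terms equal $\sum_{|t-s|<\Delta}\langle\bar\mu_t,\bar\mu_s\rangle\le2\Delta B$.

Given $\tau\ge\tau_0$, set
$$
v_k=4^{k+1}\tau,\qquad \eta_k=\sqrt{P/(v_kT)},\qquad k=0,\dots,k^*,
$$
where $k^*$ is the first index with $v_k\ge2\Delta$. For $k<k^*$, choose a filter $K^k$ that satisfies (1) with $v=v_k$ and some $\lambda=\lambda_k$. Put $K^{k^*}=K^\circ$.

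> **Algorithm 1: GAD.** Start with $w=y=0$, stage $k=0$ and counter $0$. Users forward all gradients through the network. Repeat the following epoch of $B+\Delta$ rounds.
>
> 1. **Work** for $B$ rounds. User $i$ plays $\Pi_2\big(w-\eta_k(K^kg)_{i,t}\big)$ and computes $g_{i,t}=\nabla f_{i,t}(w;\xi_{i,t})$.
> 2. **Wait** for $\Delta$ rounds. Everybody plays $y$. Let $h$ be the sum over these rounds of the users' average stochastic gradient at $y$.
> 3. **Update** $w\leftarrow\Pi_1(w-\eta_kS(g))$ and $y\leftarrow\Pi_1\big(y-\sqrt{P/(\tau T)}\,h\big)$.
> 4. **Adapt.** Add $\langle\!\langle g,K^kg\rangle\!\rangle$ to the counter. If $k<k^*$ and the counter is at least $16v_kT$, increase $k$ by one and reset the counter.
>
> In a final incomplete epoch, everybody plays $0$.

The whole array $g$ reaches every user before the next epoch. The vector $h$ is known to all before the next waiting period. Hence $w$, $y$ and $k$ are common knowledge whenever they are needed.

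### 4.2 Dynamic regret and consensus analysis

**Theorem 1.** *Let $\mathcal G$ be any connected graph and let $\tau\ge\tau_0$. Under Assumption 1 the following hold.*

*(a) If $T\ge\Delta^4P$ and $d\ge\log_2(3nT^3)$, then, even for linear losses,*
$$
\mathcal C^*(\tau)\ge\frac PT\cdot\frac{\Psi(2304\,\tau)}{4800}-\frac2{T^2}.
$$

*(b) For every $\varepsilon>0$ there is an $H$, depending only on $\mathcal G,\nu,L/G,\tau,\varepsilon$, such that for $T\ge HP$ and every $d$,*
$$
\mathcal C^*(100\,\tau)\le\frac PT\big(13\,\Psi(\tau)+\varepsilon\big).
$$
*This bound is attained by GAD. If $\tau\ge\Delta$, the consensus error of GAD is zero.*

Next we evaluate the price. The *averaging radius* $\Lambda$ is the least integer $\ell\ge1$ for which some real matrix $A$ of range $\ell$ satisfies
$$
A\mathbf 1=A^\top\mathbf 1=\mathbf 1,\qquad\|A-J\|\le1/2. \tag{2}
$$
On a vertex-transitive graph, $\mathrm{vol}(r)$ denotes the size of a ball of radius $r$.

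**Theorem 2.**

*(a) On every graph, for $v\ge94$,*
$$
\phi(v)\lesssim\min\{\Lambda,\Lambda^2/v\}+\Lambda\nu/v .
$$
*Moreover $\Lambda\le\Delta$. Also $\Lambda\le\lceil(1-\rho)^{-1/2}\rceil$ for every doubly stochastic $W$ of range $1$ with $\rho=\|W-J\|<1$.*

*(b) If two sets of at least $n/4$ users each are at distance $r$, then $\phi(v)\ge r/128$ for $v\le r/64$.*

*(c) If $\mathcal G$ is vertex-transitive, then $\phi(v)\ge\Lambda/12$ for $v\le\Lambda/4$, and for all $v$,*
$$
\phi(v)\ge\frac\nu2\Big(\frac1{\mathrm{vol}(4v)}-\frac1n\Big).
$$

*(d) On the torus $\mathbb Z_m^\kappa$, for $40000\kappa\le v<2\Delta$ and with constants depending on $\kappa$,*
$$
\phi(v)\lesssim m+\frac\nu v\log\frac{4\Delta}v\quad(\kappa=1),\qquad \phi(v)\lesssim m+\frac\nu{v^\kappa}\quad(\kappa\ge2).
$$

**Corollary 1.** *Let $\tau\ge C\tau_0$ and $d\ge\log_2(3nT^3)$. Let $T/P$ exceed a suitable polynomial in $n$, $\nu$ and $L/G$.*

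*(a) On every graph,*
$$
\mathcal C^*(\tau)\lesssim\frac PT\,\Lambda\Big(\log\Big(1+\frac\Lambda\tau\Big)+\frac\nu\tau\Big).
$$

*(b) On every vertex-transitive graph, if $\nu\le\tau\le c\Lambda$, then*
$$
\mathcal C^*(\tau)\asymp\frac PT\,\Lambda\log\frac\Lambda\tau .
$$

*(c) On the torus $\mathbb Z_m^\kappa$, with all constants depending on $\kappa$, if $\tau\le cm$, then*
$$
\mathcal C^*(\tau)\asymp\frac PT\Big(m\log\frac m\tau+\frac{\sigma^2}{G^2\tau^\kappa}\Big).
$$

We discuss these results from three angles.

- (**Tightness.**) In the ranges of (b) and (c), no algorithm improves the rate $(1+M)/T$ in Theorem 2 of Zhao et al. The corollary gives the best possible network factor in front of that rate.
- (**Insight.**) Users who act on recent local gradients earn a gain that offsets the delay. Once the gain is large enough to pay for halving the step size, GAD halves it. Stage $k$ costs about $P\phi(v_k)$ in total disagreement, and about $\log(\Lambda/\tau)$ stages matter. No algorithm can postpone these payments, because the adversary may stop after any stage.
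- (**Improvement over existing bounds.**) A level of order $\tau_0$, with no spectral gap, is compatible with consensus error $O(P/T)$ on every graph. For $\sigma\le G$, the factor in front is $O\big((1-\rho)^{-1/2}\log\frac2{1-\rho}\big)$. Both guarantees of Zhao et al. thus improve at once.

## 5 Case studies

**On a ring, noise adds no separate cost.** Since $\nu/\tau\le n$, the second term of Corollary 1(c) is dominated when $\kappa=1$. In particular, if $\sigma^2\le nG^2$, the centralized order of regret costs consensus error $\Theta(Pn\log n/T)$.

**DOG is polynomially far from the frontier.** Take the ring with weights $1/3$, $G=d=1$, $\sigma=M=0$ and large $T$. DOG starts at $0$ and updates $x_{t+1}=Wx_t-\eta g_t$.

First give every user the gradient $1$ for $k=\min\{\lfloor1/\eta\rfloor,T\}$ rounds, and $0$ afterwards. The regret per user is at least $k/2$, so level $\tau$ forces $\eta\gtrsim(\tau T)^{-1/2}$.

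Now give user $i$ the constant gradient $\cos(2\pi i/n)$. This is an eigenvector of $W$ with eigenvalue $1-\Theta(n^{-2})$. Hence $\mathcal C\gtrsim\eta^2n^4\gtrsim n^4/(\tau T)$.

**On a planar torus, noise can dominate.** For $\kappa=2$ and $\nu\le n$, the centralized order of regret costs
$$
\Theta\Big(\frac PT\Big(\sqrt n\log n+\frac{\sigma^2}{G^2}\Big)\Big).
$$
Here the full statistical benefit of the other users' data has its own price in disagreement.

**Other topologies.** Let $\sigma\le G$. On paths, square grids and complete binary trees, Theorem 2(a,b) give the frontier $\frac PT\Delta\log(\Delta/\tau)$ for $C\le\tau\le c\Delta$.

The diameter is not the right length in general. On the $\kappa$-dimensional hypercube, the lazy walk has $1-\rho=1/\kappa$. The lowest and highest quarters by Hamming weight are at distance $\Theta(\sqrt\kappa)$. So the same formula holds with $\sqrt\kappa$ in place of $\Delta=\kappa$.

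## 6 Conclusion

We characterized the trade-off between dynamic regret and consensus error on every connected network, up to constant factors. It is the integral of a price function, and on vertex-transitive networks with moderate noise it is logarithmic in the regret. The results concern long horizons, and the upper bound uses unrestricted messages and known parameters. We have not determined the frontier for short horizons or in fixed dimension.

## Supplementary materials for theoretical analysis

Throughout, $G=1$, and regrets and gains are divided by $n$.

### Proof to Theorem 1(a)

Fix an algorithm of level $\tau$. On inputs for which it is undefined, let it play $0$.

*The losses.* For $k\ge1$, put
$$
v_k=288\cdot8^k\tau,\qquad V_k=144\cdot4^k\tau T,\qquad \lambda_k=\phi(v_k)/2 .
$$
These parameters are separate from those of Algorithm 1. Keep the finitely many $k$ with $\lambda_k>0$. If there are none, then $\Psi(2304\tau)=0$ and there is nothing to prove.

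Lemma 2, applied to $(v_k,\lambda_k)$, gives a number $U_k\in[v_kB,B^2]$ and a Gaussian law for a pair of arrays $(\mu,\xi)$. A *phase of type $k$* consists of $B$ rounds with losses $\langle\mu_{i,t}+\xi_{i,t},x\rangle$, where $(\mu,\xi)$ is a fresh independent sample of this law.

Let $p=\lfloor M/2\rfloor+1$, so that $P/3\le p\le P$. Let $q_k$ be the least multiple of $p$ with $q_kU_k\ge V_k$. Since $pU_k\le PB^2\le T\le V_k$, we have
$$
V_k\le q_kU_k\le2V_k .
$$
Stage $k$ consists of $q_k$ phases of type $k$. It lasts $q_kB\le2V_k/v_k=2^{-k}T$ rounds, so all stages fit in the horizon.

Let $\mathcal I_k$ be the random instance made of stages $1,\dots,k$ followed by zero losses. Conditionally on all the $\mu$'s, it satisfies Assumption 1 unless some $\|\mu_{i,t}\|>1$. This bad event has probability at most $nT2^{-d}\le1/(3T^2)$.

The regret given the $\mu$'s is always at most $\frac3n\sum_{i,t}\|\mu_{i,t}\|$, and $\mathbb E\|\mu_{i,t}\|^2\le1/4$. By Cauchy–Schwarz, the bad event contributes at most $1$ to the expected regret. The expected regret on $\mathcal I_k$ is therefore at most
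$$
\sqrt{\tau PT}+1\le\sqrt{PV_k}/12. \tag{3}
$$

*The gain of the reference points.* Cut stage $k$ into $p$ equal segments. On each segment use $u=-Z/\|Z\|$, where $Z$ is the sum of $S(\mu)$ over its phases. Before and after the stage, use the first and the last of these values. The path length is at most $2(p-1)\le M$.

The expected loss of this path before stage $k$ is zero, by independence. Each $Z$ is an isotropic Gaussian with $\mathbb E\|Z\|^2=q_kU_k/(4p)$. Thus
$$
\mathbb E\|Z\|\ge\frac{\mathbb E\|Z\|_1}{\sqrt d}=\sqrt{\frac2\pi\,\mathbb E\|Z\|^2}\ge\frac13\sqrt{\frac{V_k}p}.
$$
So the expected gain (negative loss) of the path is at least $\sqrt{pV_k}/3\ge\sqrt{PV_k}/6$.

*The gain of the users.* Let $D_j$ be the expected sum of $\mathrm{Dis}(x)$ over the phases of stage $j$. By causality, it is the same under all $\mathcal I_k$ with $k\ge j$. Lemma 2 and Cauchy–Schwarz over the phases bound the users' expected gain in stage $j$ by
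$$
\sqrt{q_jU_jD_j/\lambda_j}\le\sqrt{2V_jD_j/\lambda_j}.
$$
Regret is the difference of the two gains. Hence (3) gives, for every $k$,
$$
\sum_{j\le k}\sqrt{2V_jD_j/\lambda_j}\ge\sqrt{PV_k}/12 .
$$

*Summing over the stopping times.* For $j\le k$ we have $\lambda_j\ge\lambda_k$ and $V_j/V_k=4^{j-k}$. Therefore
$$
\frac{P\lambda_k}{288}\le\Big(\sum_{j\le k}2^{j-k}\sqrt{D_j}\Big)^2\le2\sum_{j\le k}2^{j-k}D_j .
$$
Summing over $k$, and using that $\phi$ is nonincreasing, we obtain
$$
\sum_jD_j\ge\frac P{2304}\sum_k\phi(v_k)\ge\frac{P\,\Psi(v_1)}{2304\ln8}\ge\frac{P\,\Psi(2304\tau)}{4800}.
$$
On the instance with all stages, the average of $T\mathcal C$ is at least $\sum_jD_j$. Since $\mathcal C\le4$ always, the bad event contributes at most $2/T$ to this average. The bound follows. ∎

### Proof to Theorem 1(b)

In this proof, $O(\cdot)$ may depend on $\mathcal G,\nu,L,\tau$ and the filters. It does not depend on $T$, $M$, $d$ or the losses.

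Fix a reference path. In epoch $b$, replace it by its value $u_b$ in the first round of the epoch. This replacement and the final incomplete epoch cost at most $(B+\Delta)P=O(P)$.

*Waiting rounds.* We have $\mathbb E\|h\|^2\le\Delta^2+\Delta\nu/n\le\tau B$, and there are at most $T/B$ epochs. By convexity and Lemma 1, these rounds have expected regret at most $\frac52\sqrt{\tau PT}$. They create no disagreement.

*The counter.* Consider an epoch $b$ of stage $k$, with common model $w_b$. Let $\mathbb E_b$ condition on the earlier epochs. Put $\mu_{i,t}=\nabla F_{i,t}(w_b)$, which is an admissible array, and
$$
\gamma_b=\langle\!\langle\mu,K^k\mu\rangle\!\rangle,\qquad\hat\gamma_b=\langle\!\langle g,K^kg\rangle\!\rangle .
$$
The entries of $g$ are conditionally independent, and $K^k$ has zero diagonal. So $\mathbb E_b\hat\gamma_b=\gamma_b$ and $\mathbb E_b\hat\gamma_b^2=O(1)$. Independence, (1) and $\nu/n\le v_k$ give
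$$
\gamma_b\ge-v_kB,\qquad\mathbb E_b\|S(g)\|^2\le\gamma_b+2v_kB. \tag{4}
$$
For $k<k^*$ they also give
$$
\mathbb E_b\,\mathrm{Dis}(K^kg)\le\mathrm{Dis}(K^k\mu)+\nu N(K^k)\le\lambda_k(\gamma_b+v_kB). \tag{5}
$$

Let $\Gamma_k$ and $\hat\Gamma_k$ be the sums of $\gamma_b$ and $\hat\gamma_b$ over stage $k$. Let $p_k$ be the probability that this stage is nonempty, with $p_{k^*+1}=0$.

The stage of an epoch is determined before the epoch starts. Hence $\hat\Gamma_k-\Gamma_k$ is a sum of martingale differences, with mean zero and variance $O(T)$. If stage $k+1$ is nonempty, then $\hat\Gamma_k\ge16v_kT$. Together with (4), this yields
$$
\mathbb E\Gamma_k\ge v_kT(16p_{k+1}-p_k)-O(\sqrt T). \tag{6}
$$
For $k<k^*$, the stopping rule gives $\hat\Gamma_k\le16v_kT+\max_b|\hat\gamma_b|$. Since $\mathbb E\max_b|\hat\gamma_b|\le(\sum_b\mathbb E\hat\gamma_b^2)^{1/2}$, we get
$$
\mathbb E\Gamma_k\le16v_kT+O(\sqrt T). \tag{7}
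$$

*Regret of the working rounds.* Put $z=K^kg$. Since $\|w_b\|\le1$, the projection $\Pi_2$ moves $w_b-\eta_kz_{i,t}$ by at most $(\eta_k\|z_{i,t}\|-1)_+\le\eta_k^2\|z_{i,t}\|^2$. The Lipschitz bound, smoothness and convexity then give
$$
F_{i,t}(x_{i,t})-F_{i,t}(u_b)\le\langle\mu_{i,t},w_b-u_b\rangle-\eta_k\langle\mu_{i,t},z_{i,t}\rangle+(1+L/2)\eta_k^2\|z_{i,t}\|^2 .
$$
The last terms have total expectation $O(\eta_0^2T)=O(P)$. The other two terms, averaged over users and summed over the epoch, have conditional expectation
$$
\mathbb E_b\langle S(g),w_b-u_b\rangle-\eta_k\gamma_b .
$$

Let $R_k=P/\eta_k=\eta_kv_kT$, so that $R_{k+1}=2R_k$. Apply Lemma 1 within stage $k$, then (4) and (6). The stage contributes at most
$$
3R_kp_k-\frac{\eta_k}2\,\mathbb E\Gamma_k\le\frac72R_kp_k-4R_{k+1}p_{k+1}+O(\sqrt P).
$$
The sum over $k$ is at most $\frac72R_0+O(\sqrt P)$, and $R_0=2\sqrt{\tau PT}$. The total regret is thus at most $9.5\sqrt{\tau PT}+O(P)$. For large $T/P$, GAD has level $100\tau$.

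*Consensus error.* We have $\mathrm{Dis}(x)=\frac1{2n^2}\sum_{t,i,j}\|x_{i,t}-x_{j,t}\|^2$, so projection does not increase it. The last stage creates no disagreement. If $\tau\ge\Delta$, it is the only stage.

For the other stages, (5) and (7) give
$$
T\mathcal C\le\sum_{k<k^*}\eta_k^2\lambda_k(\mathbb E\Gamma_k+v_kT)\le\big(17+O(T^{-1/2})\big)P\sum_{k<k^*}\lambda_k. \tag{8}
$$
Finally, $\sum_k\phi(v_k)\le\Psi(\tau)/\ln4$ and $17/\ln4<13$. Choosing each $\lambda_k$ close enough to $\phi(v_k)$ proves the claim. ∎

**Lemma 1** (after Zinkevich, 2003). *Let $\|w_1\|\le1$ and $w_{b+1}=\Pi_1(w_b-\eta h_b)$. For any path $(u_b)$ of length at most $M$ in the unit ball,*
$$
\sum_b\langle h_b,w_b-u_b\rangle\le\frac{2P}\eta+\frac\eta2\sum_b\|h_b\|^2 .
$$

*Proof.* Projection is nonexpansive, so
$$
2\eta\langle h_b,w_b-u_b\rangle\le\|w_b-u_b\|^2-\|w_{b+1}-u_b\|^2+\eta^2\|h_b\|^2 .
$$
Sum over $b$, using $\|w_1-u_1\|^2\le4$ and $\|w_{b+1}-u_{b+1}\|^2-\|w_{b+1}-u_b\|^2\le4\|u_{b+1}-u_b\|$. ∎

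**Lemma 2.** *Let $v>1$ and $0<\lambda<\phi(v)$. There are a number $U\in[vB,B^2]$ and a centered Gaussian array $\mu$ with entries in $\mathbb R^d$ such that the following hold.*

*(i) $S(\mu)\sim\mathcal N(0,\frac U{4d}I)$, $\ \mathbb E\|\mu_{i,t}\|^2\le\frac14$, and $\Pr(\|\mu_{i,t}\|>1)\le2^{-d}$.*

*(ii) Let $g=\mu+\xi$, where the $\xi_{i,t}\sim\mathcal N(0,\frac\nu{4d}I)$ are independent of each other and of $\mu$. Suppose each $x_{i,t}$ is a bounded function of $\{g_{j,s}:(j,s)\prec(i,t)\}$ and of randomness independent of $(\mu,\xi)$. Then*
$$
-\mathbb E\langle\!\langle\mu,x\rangle\!\rangle\le\sqrt{U\,\mathbb E\,\mathrm{Dis}(x)/\lambda}.
$$

*Proof.* The left side of (1) depends on the array only through its Gram matrix $\Sigma$. Call it $\Phi(K,\Sigma)$. The Gram matrices of admissible arrays are the positive semidefinite matrices with diagonal at most $1$, a compact convex set.

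The function $\Phi$ is continuous, affine in $\Sigma$ and convex in $K$. Under these conditions, Sion's (1958) minimax theorem gives $\max_\Sigma\inf_K\Phi=\inf_K\max_\Sigma\Phi$. The right side is at least $vB$, because $\lambda<\phi(v)$.

Fix a maximizing $\Sigma$. Write
$$
\Phi(K,\Sigma)=U-\Gamma(K)+Q(K)/\lambda,
$$
following the three terms of (1). Taking $K=0$ gives $U\ge vB$, and admissibility gives $U\le B^2$. The quadratic $\theta\mapsto\Phi(\theta K,\Sigma)$ is nonnegative, so
$$
\Gamma(K)\le2\sqrt{UQ(K)/\lambda}\quad\text{for every filter }K. \tag{9}
$$

Let the coordinates $\mu^1,\dots,\mu^d$ be independent $\mathcal N(0,\Sigma/(4d))$ scalar arrays. Part (i) follows, using the Chernoff bound $\Pr(\chi_d^2>4d)\le(4e^{-3})^{d/2}\le2^{-d}$.

For (ii), fix a coordinate $a\in[d]$. Let $\mathcal H\subset L^2$ be the linear span of all entries of $\mu^a$ and $g^a$. Let $\hat x^a_{i,t}$ be the orthogonal projection of $x^a_{i,t}$ onto $\mathcal H$.

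Consider an element of $\mathcal H$ that is orthogonal to all $g^a_{j,s}$ with $(j,s)\prec(i,t)$. By joint Gaussianity, it is independent of everything on which $x_{i,t}$ depends. It is centered, so it is orthogonal to $x^a_{i,t}$. Hence $\hat x^a_{i,t}$ lies in the span of those $g^a_{j,s}$. This says that $\hat x^a=-Kg^a$ for some filter $K$.

The projection preserves inner products with the entries of $\mu^a$. It also contracts each $x^a_{i,t}-\bar x^a_t$. Therefore
$$
-\mathbb E\langle\!\langle\mu^a,x^a\rangle\!\rangle=\frac{\Gamma(K)}{4d},\qquad\mathbb E\,\mathrm{Dis}(x^a)\ge\mathbb E\,\mathrm{Dis}(Kg^a)=\frac{Q(K)}{4d}.
$$
By (9), the first quantity is at most $\sqrt{U\,\mathbb E\,\mathrm{Dis}(x^a)/(d\lambda)}$. Sum over $a$ and apply Cauchy–Schwarz. ∎

**Lemma 3.** *There is an absolute constant $C_1\ge1$ with the following property. If a matrix $A$ of range $\ell$ satisfies (2), then there is a filter $K$ such that, for all admissible $\mu$,*
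$$
\|S(\mu)\|^2-\langle\!\langle\mu,K\mu\rangle\!\rangle+\frac{\mathrm{Dis}(K\mu)}{C_1\ell}\le47B. \tag{10}
$$
*Moreover $\mathrm{Dis}(K\mu)\le C_1\ell^2B$, $\ N(K)\le C_1\ell B$, and $\|K_{t,s}\|\le94$.*

*Proof.* Replacing $A$ by $(A+A^\top)/2$, assume that it is symmetric. Put $H_0=I-J$ and $H_{\pm a}=A^{a-1}-J$ for $a\ge1$. Then $\sum_{a\in\mathbb Z}\|H_a\|\le5$.

With $\beta=1-1/\ell$, define
$$
Q_r=\sum_{a\in\mathbb Z}\Big(1-\frac{|r-a\ell|}\ell\Big)_+H_a,\qquad K_{t,s}=2\big(J+Q_{t-s}+46\beta^{t-s}I\big)\quad(t>s). \tag{11}
$$
For $a\ge0$ and $a\ell\le r<(a+1)\ell$, the matrix $J+Q_r$ is a convex combination of powers of $A$ with exponent at most $a$. So it has range $r$ and norm at most $1$. Thus $K$ is a filter whose blocks have norm at most $94$.

Let $\zeta=e^{\mathrm i\omega}$ and $\hat\mu=\sum_t\mu_t\zeta^t$, where $\mu_t$ stacks the users' vectors. Define
$$
\mathcal E=\frac1{2\pi n}\int_{-\pi}^\pi\frac{\|\hat\mu\|^2}{|1-\beta\zeta|^2}\,d\omega .
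$$
By Parseval's identity, $\mathcal E\le\ell^2B$.

*The gain.* The blocks are symmetric and $J+Q_0=I$. Hence
$$
\langle\!\langle\mu,K\mu\rangle\!\rangle+47\langle\!\langle\mu,\mu\rangle\!\rangle=\|S(\mu)\|^2+\frac1n\sum_{t,s}\big\langle\mu_t,(Q_{t-s}+46\beta^{|t-s|}I)\mu_s\big\rangle .
$$
The two kernels have Fourier transforms
$$
\sum_r\beta^{|r|}\zeta^r=\frac{1-\beta^2}{|1-\beta\zeta|^2}\ge\frac1{\ell|1-\beta\zeta|^2},\qquad
\sum_rQ_r\zeta^r=\frac1\ell\Big|\sum_{r=0}^{\ell-1}\zeta^r\Big|^2\sum_aH_a\zeta^{a\ell}.
$$
From $|1-\beta\zeta|\le|1-\zeta|+1/\ell$ we get $|1-\beta\zeta|\,\big|\sum_{r=0}^{\ell-1}\zeta^r\big|\le3$. So the second transform has norm at most $45/(\ell|1-\beta\zeta|^2)$. Parseval's identity now gives
$$
\langle\!\langle\mu,K\mu\rangle\!\rangle\ge\|S(\mu)\|^2+\mathcal E/\ell-47B. \tag{12}
$$

*The disagreement.* The operator $(I-J)K$ is convolution with the kernel
$$
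Y_r=2Q_r+92\beta^r(I-J)\quad(r\ge1),\qquad Y_r=0\quad(r\le0),
$$
restricted to $t\le B$. From the definitions, $\sum_r\|Y_r\|\lesssim\ell$ and $\sum_r\|Y_r-Y_{r-1}\|\lesssim1$. Therefore
$$
(1-\beta\zeta)\sum_rY_r\zeta^r=\sum_r\big(Y_r-Y_{r-1}+Y_{r-1}/\ell\big)\zeta^r
$$
has norm bounded by an absolute constant. By Parseval's identity, $\mathrm{Dis}(K\mu)\le C_1\mathcal E$.

With (12) and $\mathcal E\le\ell^2B$, this proves (10) and the bound on $\mathrm{Dis}(K\mu)$. Finally, $N(K)\le B\sum_r\|Y_r\|^2\lesssim\ell B$. ∎

**Lemma 4.** *Suppose $K$ satisfies (1), and let $r\le B$ be a positive integer. Take $q=\lfloor B/r\rfloor$ disjoint intervals of $r$ rounds. Let $X$ be the average of $K_{t,s}$ over the $qr^2$ pairs $(t,s)$ that lie in a common interval. Write $|a|=\|a\|/\sqrt n$ for $a\in\mathbb R^n$.*

*Then $X$ has range $r-1$, and every $a\in[-1,1]^n$ satisfies*
$$
\bar a^2-\frac{a^\top Xa}n+\frac r\lambda\,|(I-J)Xa|^2\le\frac{2v}r. \tag{13}
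$$

*Proof.* The range is clear. Set $\mu_{i,t}=a_i\mathbf e_b$ on the $b$-th interval, where the $\mathbf e_b$ are orthonormal, and $\mu_{i,t}=0$ elsewhere. Then
$$
\|S(\mu)\|^2=qr^2\bar a^2,\qquad\langle\!\langle\mu,K\mu\rangle\!\rangle=qr^2a^\top Xa/n .
$$
In $\mathrm{Dis}(K\mu)$, keep only the $\mathbf e_b$ coordinate on the $b$-th interval. Cauchy–Schwarz over the $qr$ rounds gives $\mathrm{Dis}(K\mu)\ge qr^3|(I-J)Xa|^2$. Substitute into (1), divide by $qr^2$, and use $qr\ge B/2$. ∎

### Proof to Theorem 2

**(a)** Use Lemma 3 with $\ell=\Lambda$. Since $47\le v/2$, its filter satisfies (1) with
$$
\lambda=C_1\min\{\Lambda,4\Lambda^2/v\}+4C_1\Lambda\nu/v .
$$

The choice $A=J$ shows that $\Lambda\le\Delta$. If $\rho=0$, take $A=W$. Otherwise let $\ell=\lceil(1-\rho)^{-1/2}\rceil$, let $\mathsf T_\ell$ be the Chebyshev polynomial of degree $\ell$, and take
$$
A=\mathsf T_\ell\Big(\frac{W+W^\top}{2\rho}\Big)\Big/\,\mathsf T_\ell(1/\rho).
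$$
This matrix has range $\ell$. It satisfies (2), because $|\mathsf T_\ell|\le1$ on $[-1,1]$ and $\mathsf T_\ell(1/\rho)\ge1+\ell^2(1/\rho-1)\ge2$.

**(b)** Let $(K,\lambda)$ satisfy (1). Apply Lemma 4 with $a$ the indicator of the first set, and put $y=|(I-J)Xa|$.

The vector $Xa$ vanishes on the second set, so its mean has absolute value at most $2y$. Thus $a^\top Xa/n\le|Xa|\le4y$. By (13),
$$
\frac1{32}\ge\frac{2v}r\ge\frac1{16}-4y+\frac r\lambda y^2\ge\frac1{16}-\frac{4\lambda}r .
$$
Hence $\lambda\ge r/128$.

**(c)** Let $(K,\lambda)$ satisfy (1). This condition is convex in $K$ and invariant under the automorphism group $\mathrm{Aut}$ of the graph. By averaging, assume that every block of $K$ commutes with $\mathrm{Aut}$.

Then (13) holds whenever $|a|\le1$. Indeed, in the proof of Lemma 4, replace $a_i$ by the vector $|\mathrm{Aut}|^{-1/2}(a_{\pi(i)})_{\pi\in\mathrm{Aut}}$. By transitivity this vector has norm $|a|$, and no term of (1) changes.

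All row and column sums of $X$ equal a single number $\chi$. If $r\ge4v$, then (13) with $a=\mathbf 1$ gives $\chi\ge1/2$.

For the first bound, take $r=\Lambda\ge4v$ and suppose that $\lambda\le\Lambda/12$. For $a\perp\mathbf 1$ with $|a|=1$, inequality (13) gives $12|Xa|^2-|Xa|\le1/2$, so $|Xa|\le1/4$. Then $X/\chi$ satisfies (2) and has range $\Lambda-1$. This contradicts the definition of $\Lambda$.

The second bound is trivial if $4v\ge\Delta$. Otherwise take $r=\lceil4v\rceil$. Each column of $X$ has sum $\chi$ and at most $\mathrm{vol}(4v)$ nonzero entries. Two applications of Cauchy–Schwarz give
$$
N(K)\ge\frac{qr^2}n\|(I-J)X\|_F^2\ge qr^2\chi^2\Big(\frac1{\mathrm{vol}(4v)}-\frac1n\Big)\ge\frac{vB}2\Big(\frac1{\mathrm{vol}(4v)}-\frac1n\Big).
$$
Taking $\mu=0$ in (1) gives $\nu N(K)\le\lambda vB$, and the bound follows.

**(d)** Start from (11) with $A=J$ and $\ell=\Delta$. The block at lag $r$ has the form $a_rI+b_rJ$, where $0\le a_r\lesssim e^{-r/\Delta}$ and $b_r=0$ for $r\le\Delta$.

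We reduce the noise by running this filter in a randomly moving frame. Draw $\alpha$ uniformly from $[0,1/(2\kappa)]^\kappa$. Let $\Theta_t$ be the permutation matrix that translates the torus by $\lfloor\alpha t\rfloor$, taken coordinatewise. Put
$$
\tilde K_{t,s}=\mathbb E_\alpha\big[\Theta_tK_{t,s}\Theta_s^{-1}\big]=a_{t-s}\,\mathbb E_\alpha\big[\Theta_t\Theta_s^{-1}\big]+b_{t-s}J .
$$
Permuting the users separately in each round preserves admissibility, $S$, $\langle\!\langle\cdot,\cdot\rangle\!\rangle$ and $\mathrm{Dis}$. So (10) holds for each $\alpha$, and by convexity it holds for $\tilde K$.

Let $r_0=\lfloor v/20000\rfloor$, so that $2\kappa\le r_0\le\Delta$. Obtain $K'$ from $\tilde K$ by deleting the blocks of lag at most $r_0$. At any remaining lag $r$, the translation has range at most $r/2+\kappa\le r$. Hence $K'$ is a filter.

The deleted part has operator norm at most $94r_0$. Using $\mathrm{Dis}(z+z')\le2\,\mathrm{Dis}(z)+2\,\mathrm{Dis}(z')$, we obtain
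$$
\|S(\mu)\|^2-\langle\!\langle\mu,K'\mu\rangle\!\rangle+\frac{\mathrm{Dis}(K'\mu)}{2C_1\Delta}\le(47+94r_0+94^2r_0)B\le\frac{vB}2 .
$$
Therefore $\phi(v)\le2C_1\Delta+2\nu N(K')/(vB)$.

It remains to bound $N(K')$. Let $r=t-s$. Each coordinate of $\lfloor\alpha t\rfloor-\lfloor\alpha s\rfloor$ is within $1$ of a uniform variable on $[0,r/(2\kappa)]$. So it takes any given residue modulo $m$ with probability at most $2/m+4\kappa/r$.

The coordinates are independent. Thus every column of $\mathbb E_\alpha[\Theta_t\Theta_s^{-1}]$ is a probability vector with squared norm at most $(2/m+4\kappa/r)^\kappa$. With constants depending on $\kappa$,
$$
\frac{N(K')}B\lesssim\sum_{r>r_0}e^{-2r/\Delta}\big(m^{-\kappa}+r^{-\kappa}\big)\lesssim
\begin{cases}\log(4\Delta/v),&\kappa=1,\\ v^{1-\kappa},&\kappa\ge2.\end{cases}
$$
Since $\Delta\le\kappa m$, this proves (d). ∎

### Proof to Corollary 1

*Upper bounds.* Run GAD with parameter $\tau/100$ and the explicit filters from the proof of Theorem 2. Their blocks have norm at most $94$. So all constants hidden in the proof of Theorem 1(b) are polynomial in $n$, $\nu$ and $L$.

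The bounds in Theorem 2(a,d) are nonincreasing in $v$. By (8), it suffices to integrate them against $dv/v$ over $[\tau/100,2\Delta]$. For Theorem 2(a), use
$$
\int_\tau^\infty\min\{\Lambda,\Lambda^2/v\}\frac{dv}v\le\int_\tau^\infty\frac{2\Lambda^2\,dv}{v(\Lambda+v)}=2\Lambda\log\Big(1+\frac\Lambda\tau\Big).
$$
The noise term integrates to order $\Lambda\nu/\tau$. This proves (a) and the upper bound in (b).

For $\kappa\ge2$, Theorem 2(d) integrates to the upper bound in (c). For $\kappa=1$ it integrates to order $(m+\nu/\tau)\log(m/\tau)$, and $\nu/\tau\le n=m$.

*Lower bounds.* Put $\tau'=2304\tau$ and use Theorem 1(a). In case (b), Theorem 2(c) gives
$$
\Psi(\tau')\ge\frac\Lambda{12}\log\frac\Lambda{4\tau'}\gtrsim\Lambda\log\frac\Lambda\tau .
$$

On the torus, two opposite slabs of at least $n/4$ users each are at distance of order $m$. So Theorem 2(b) gives $\Psi(\tau')\gtrsim m\log(m/\tau)$.

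For small $c$ we also have $\mathrm{vol}(8\tau')\le(16\tau'+1)^\kappa\le n/2$. Theorem 2(c) then gives $\Psi(\tau')\ge\phi(2\tau')\ln2\gtrsim\nu/\tau^\kappa$. The term $2/T^2$ is negligible in all these cases. ∎
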